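# Choosing Perturbed QR Factorizations with Few Runaway Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avron, Ng and Toledo showed that if $R$ is the triangular factor of a matrix $A$ with $k$ rows appended, then at most $k$ eigenvalues of the pencil $(A^*A,R^*R)$ run away from 1. They also bounded these runaways using the condition number of $R^*R$. We improve both bounds by choosing the rows. Given an $m$-by-$n$ matrix $A$ and $\theta>0$, we select rows with one nonzero each, so that all singular values of $R$ exceed $\theta$ and there are no more runaways than singular values of $A$ below $\sqrt5(n+1)\theta$. For singular values up to $\theta/\sqrt2$, a factor $O(n^2)$ replaces the condition number in the magnitude bound. The selection is deterministic. Given $A^*A$, it takes $O(nw^2)$ exact arithmetic operations, however many rows are selected, where $w$ is the largest row count of the symbolic Cholesky factor. These results rest on a general counting theorem. For diagonal perturbations of bounded norm, we prove that its bound is asymptotically attained for every list of singular values, as their multiplicities grow.

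## 1. Introduction

This paper shows how to perturb a sparse QR factorization so that the factor $R$ is well conditioned and the pencil $(A^*A,R^*R)$ has provably few *runaway* eigenvalues, that is, eigenvalues other than 1. Avron, Ng and Toledo [1] bound the number of runaways by the number of added and dropped rows. Their bound is sharp for an arbitrary perturbation, and so is their upper bound on the magnitudes, up to a constant. An improvement must therefore come from the choice of the rows.

We give a rule that examines candidate rows once, in any order, and keeps or discards each one while preserving a prescribed lower bound on $R^*R$. The number of rows in the counting theorem of [1] is then replaced by a trace, which can be far smaller.

When the candidates are the rows of a multiple of the identity, the bound depends on $A$ only through its singular values. We show that it is asymptotically the best bound of this kind for diagonal perturbations of the same norm. This holds for every list of singular values, each repeated many times.

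We then fix the parameters of the rule using only $A$ and a threshold $\theta$. If $d$ singular values are at most $\theta$ and the others are at least $\sqrt5(n+1)\theta$, the rule creates exactly $d$ runaways. No preconditioner whose singular values exceed $\theta$ has fewer. In this case the factor $\kappa(R^*R)$ in the magnitude bound of [1] becomes $36(d+1)n$, for singular values up to $\theta/\sqrt2$. Theorem 4.6 gives the general statement, which needs no gap.

Because the order is arbitrary, the rule can follow the assembly tree of a sparse factorization. Given $A^*A$, it costs $O(nw^2)$ operations if the symbolic Cholesky factor has at most $w$ nonzeros per row, and $O(n^{3/2})$ or $O(n^2)$ on regular grids in two or three dimensions. To our knowledge, no earlier method guarantees such a count within these bounds. Looking ahead is necessary: for $\theta\le1/(7n^{3/2})$, a deterministic method that decides each column from the columns seen so far can be forced to add $n-2-\log_2(1/\theta)$ rows where ours adds at most one.

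All the results assume exact arithmetic, as does the spectral theory in [1].

## 2. Background

### 2.1. Perturbed QR Factorizations

Let $B$ have $k$ rows and $C$ have $r$ rows, with $k+r<n$. By [1, Theorem 4.1], the pencil $(A^*A,A^*A+B^*B-C^*C)$ has at most $k+r$ runaways. Theorem 4.3 there extends the count to inexact preconditioners. With $q$ runaways, LSQR terminates within $q+1$ iterations.

Suppose that $R^*R=A^*A+B^*B$ is nonsingular. By [1, Theorems 4.6 and 4.7], an eigenvalue of $A^*A$ that is at most $\epsilon\|A\|_2^2$ yields a generalized eigenvalue that is at most $\epsilon\,\kappa(R^*R)$. One that is at least $\eta\|A\|_2^2$ yields a generalized eigenvalue that is at least $\eta/(1+\gamma)$, where $\gamma=\|B\|_2^2/\|A\|_2^2$.

The same paper proposes adding rows with a single nonzero, which cause no fill. Its algorithm is driven by condition estimates, and the authors point out that it can produce a cascade of needless rows.

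### 2.2. Rank-Revealing Factorizations

Sparse methods detect rank through small pivots [11], restricted pivoting [19], or subsequent checks by subspace iteration [7]. They do not guarantee both the rank and the cost in advance. The strong rank-revealing factorization of Gu and Eisenstat [10] has guarantees, but its column exchanges do not preserve sparsity. Indices can also be selected from an orthonormal basis of the numerical null space; see [5] for recent guarantees. Such a basis generally has $nd$ nonzeros.

### 2.3. Subset Selection

The closest mathematical results concern restricted invertibility [15, 21]. Ravichandran [21, Theorems 1.3 and 1.4], using a root bound that he attributes to Marcus, proves the following. From a Hermitian matrix with eigenvalues $y_i$ one can delete $q$ rows and the matching columns so that the smallest eigenvalue is at least $-t+q/\sum_i(y_i+t)^{-1}$, for any $t>-\min_i y_i$.

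Applied to $I-B(A^*A+B^*B-C^*C-T)^{-1}B^*$, this gives the *existence* of the set in our Theorem 4.1 for equal weights, up to one row. We do not claim that existence as new. The algorithm of [21], however, searches all the remaining indices and moves a barrier after each deletion. Our rule has a fixed barrier, needs no search, and allows unequal weights. The first two properties make the sparse implementation possible. For unequal weights, Lau and Zhou [13] give a randomized rounding theorem with larger constants, and Lau, Wang and Zhou [12] give sharper bounds when rows may be repeated.

Our potential function descends from the barrier of Batson, Spielman and Srivastava [2]. Formally, it is the expected sample size in a variant of proportional volume sampling [18], except that the determinants serving as weights may be negative here. Poulson [20] samples determinantal processes by deciding one index per elimination step.

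## 3. Preliminaries

Throughout, $A\in\mathbb C^{m\times n}$ and $G=A^*A$. Eigenvalues and singular values are listed in increasing order, and $\sigma_i^2=\lambda_i(G)$. We write $X\succ Y$ when $X-Y$ is positive definite, and $X\succeq Y$ when it is positive semidefinite. The rows of $B$ indexed by $J$ form $B_J$, and $I_J$ is the diagonal projector onto the coordinates in $J$. Empty matrices are allowed.

The second matrix of each pencil below is positive definite, so the Courant–Fischer theorem gives

$$\lambda_i(G,P)=\min_{\dim \mathcal U=i}\ \max_{0\ne x\in \mathcal U}\frac{x^*Gx}{x^*Px}\le\frac{\sigma_i^2}{\lambda_1(P)}.\tag{3.1}$$

The inequality is part of [1, Lemma 4.5]. It shows that if $P\succ\theta^2I$, then $(G,P)$ has at least

$$d=\#\{i:\sigma_i\le\theta\}$$

runaways. The eigenspace of 1 is $\operatorname{null}(P-G)$, so the exact number of runaways is $\operatorname{rank}(P-G)$.

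We describe sparsity in multifrontal terms.

**Definition 3.1.** An *assembly tree* for a Hermitian matrix $Z$ is a rooted tree whose nodes $t$ carry disjoint index sets $P_t$ and $N_t$. We call $P_t$ the *pivots* and $V_t=P_t\cup N_t$ the *front*. We require the following.

1. Each index is a pivot of exactly one node.
2. $N_t$ is empty at the root, and is contained in the parent's front otherwise.
3. If $Z_{ij}\neq0$, then some front contains both $i$ and $j$.

The *work* of the tree is $W=\sum_t(1+d_t)(1+|V_t|)^3$, where $d_t$ is the number of children of $t$.

## 4. Spectral Theory

We first bound the number of runaways that a chosen perturbation creates. We then specialize to rows with a single nonzero, and finally bound the magnitudes.

### 4.1. Counting the Runaways of a Chosen Perturbation

The matrix $T$ in the first theorem is the lower bound that the preconditioner must satisfy.

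**Theorem 4.1.** *Let $B\in\mathbb C^{k\times n}$ have rows $b_1^*,\dots,b_k^*$, let $C\in\mathbb C^{r\times n}$, and let $T\succeq0$. Suppose that $\pi_1,\dots,\pi_k\in[0,1]$ satisfy*

$$Z_0=G+\sum_j\pi_jb_jb_j^*-C^*C-T\succ0 .$$

*Define*

$$\nu=\sum_j\Bigl(\pi_j+\pi_j(1-\pi_j)\,b_j^*Z_0^{-1}b_j\Bigr).$$

*Rule (4.1) below, applied to the rows in any order, selects a set $J$ for which $P=G+B_J^*B_J-C^*C$ has the following properties.*

1. *$P\succ T$ and $|J|\le\nu$.*
2. *The pencil $(G,P)$ has at most $\nu$ eigenvalues below 1 and at most $r$ above 1.*
3. *If $M\succ0$ and $\alpha M\preceq P\preceq\beta M$, then $(G,M)$ has at most $\nu$ eigenvalues below $\alpha$ and at most $r$ above $\beta$.*

When all the weights are 1 we get $\nu=k$, the count in [1].

*Proof.* Let $J$ be the set of rows kept so far and $U$ the set of undecided rows. Define

$$Z=G+B_J^*B_J+\sum_{i\in U}\pi_ib_ib_i^*-C^*C-T,\qquad h_{ij}=b_i^*Z^{-1}b_j,$$

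$$\Phi=|J|+\sum_{i\in U}\bigl(\pi_i+\pi_i(1-\pi_i)h_{ii}\bigr).$$

Initially $Z=Z_0$ and $\Phi=\nu$. We show that $Z$ stays positive definite and that $\Phi$ never increases.

Let $j\in U$ be the next row. Write $\pi=\pi_j$, $h=h_{jj}$, and

$$v=\sum_{i\in U\setminus\{j\}}\pi_i(1-\pi_i)|h_{ij}|^2 .$$

The rule is

$$\text{discard row } j\text{ if }\ \delta=(1-\pi h)\bigl(1+(1-\pi)h\bigr)-v>0,\ \text{ and keep it otherwise.}\tag{4.1}$$

The matrix $Z+tb_jb_j^*$ is positive definite exactly when $1+th>0$. In that case, by the Sherman–Morrison formula, the update changes $h_{ii}$ by $-t|h_{ij}|^2/(1+th)$.

Suppose that $\delta\le0$. Keeping the row means $t=1-\pi\ge0$, so $Z$ stays positive definite. The change in $\Phi$ is

$$1-\pi-\pi(1-\pi)h-\frac{(1-\pi)v}{1+(1-\pi)h}=\frac{(1-\pi)\delta}{1+(1-\pi)h}\le0 .$$

Suppose that $\delta>0$. Since $v\ge0$ and $h\ge0$, we have $1-\pi h>0$. Discarding the row means $t=-\pi$, so $Z$ again stays positive definite. The change in $\Phi$ is

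$$-\pi-\pi(1-\pi)h+\frac{\pi v}{1-\pi h}=-\frac{\pi\delta}{1-\pi h}\le0 .$$

At the end $Z=P-T$ and $\Phi=|J|$, which proves Claim 1.

On $\operatorname{null}(B_J)$, whose codimension is at most $|J|$, we have $x^*Gx\ge x^*Px\ge\alpha x^*Mx$. On $\operatorname{null}(C)$, whose codimension is at most $r$, we have $x^*Gx\le x^*Px\le\beta x^*Mx$. The Courant–Fischer theorem gives Claim 3, and $M=P$ gives Claim 2. □

The next corollary trades conditioning for runaways in an arbitrary row perturbation.

**Corollary 4.2.** *Suppose that $G+B^*B\succ0$, and let $\rho_1\le\dots\le\rho_k$ be the eigenvalues of $I-B(G+B^*B)^{-1}B^*$. Let $0<\eta<1$, and let $0\le p\le k$ be such that $\rho_i>0$ for $i>p$. There is a set $J$ with $G+B_J^*B_J\succ\eta(G+B^*B)$ and*

$$|J|\le\Bigl(\sqrt p+\sqrt{\eta\textstyle\sum_{i>p}\rho_i^{-1}}\Bigr)^2 .$$

The $\rho_i$ lie in $[0,1]$, and those below 1 are the runaways of $(G,G+B^*B)$. Thus a runaway much larger than $\eta$ contributes little to the new count.

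*Proof.* After a congruence, we may assume that $G+B^*B=I$. Let $t=\sum_{i>p}\rho_i^{-1}$ and $s>0$. If $\pi=\eta+s\le1$, apply the theorem with all weights equal to $\pi$, with $C$ empty and $T=\eta I$. Then $Z_0=(1-\eta)I-(1-\pi)B^*B\succ0$ and

$$\nu=\sum_{i=1}^k\frac{\pi(1-\eta)}{s+(1-\pi)\rho_i}.$$

Each denominator is at least $s$ and at least $(1-\eta)\rho_i$. Hence $\nu\le(\eta+s)(p/s+t)$. If $\eta+s>1$, this last expression is at least $k$, and we may keep all the rows. Its infimum over $s>0$ is $(\sqrt p+\sqrt{\eta t})^2$. □

### 4.2. Rows with a Single Nonzero

We now take $B=cI$ and $T=\theta^2I$ with $0<\theta<c$, an empty $C$, and equal weights. We call $\pi\in(0,1]$ *admissible* if $\sigma_1^2+\pi c^2>\theta^2$. The bound of Theorem 4.1 becomes

$$\nu(\pi)=\sum_{i=1}^n\nu_i,\qquad \nu_i=\pi+\frac{\pi(1-\pi)c^2}{\sigma_i^2-\theta^2+\pi c^2}=\frac{\pi(\sigma_i^2-\theta^2+c^2)}{\sigma_i^2-\theta^2+\pi c^2}.\tag{4.2}$$

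Let $\nu_*$ be the infimum of $\nu(\pi)$ over admissible $\pi$.

**Theorem 4.3.** *For every admissible $\pi$, the rule selects a set $J$ such that $G+c^2I_J\succ\theta^2I$ and the pencil $(G,G+c^2I_J)$ has exactly $|J|\le\nu(\pi)$ runaways. Moreover, for $\dim\operatorname{null}(A)\le p\le n$,*

$$\nu_*\le\Bigl(\sqrt p+\theta\sqrt{\textstyle\sum_{i>p}(\sigma_i^{-2}+c^{-2})}\Bigr)^2 .$$

*Proof.* The first claim follows from Theorem 4.1. Suppose that $s=\pi c^2-\theta^2>0$. The middle expression for $\nu_i$ in (4.2) decreases with $\sigma_i$. It equals 1 at $\sigma_i=\theta$, and it is at most $\pi c^2/s$ at $\sigma_i=0$. Therefore

$$\nu_i\le\frac{\theta^2+s}{s},\qquad \nu_i\le(\theta^2+s)(\sigma_i^{-2}+c^{-2}),\qquad \nu_i\le1\ \text{ if }\sigma_i\ge\theta.\tag{4.3}$$

With $t=\sum_{i>p}(\sigma_i^{-2}+c^{-2})$ we obtain $\nu_*\le(\theta^2+s)(p/s+t)$ whenever $\theta^2+s\le c^2$. For larger $s$ the right-hand side is at least $n=\nu(1)$, so the inequality still holds. We take the infimum over $s>0$. □

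Since $|J|$ is an integer, some admissible $\pi$ gives $|J|\le\nu_*$. Repeating each singular value $N$ times multiplies $\nu_*$ by $N$. The next theorem therefore shows that the bound is asymptotically attained, including its constant, whatever the spectrum. Its proof is in the Appendix.

**Theorem 4.4.** *Fix $0\le\sigma_1\le\dots\le\sigma_n$, $0<\theta<c$, and $\epsilon>0$. For every sufficiently large $N$ there is a matrix $A_N\in\mathbb C^{nN\times nN}$, whose singular values are the $\sigma_i$ repeated $N$ times each, with the following property. If $D$ is diagonal, $0\preceq D\preceq c^2I$, and $A_N^*A_N+D\succ\theta^2I$, then the pencil $(A_N^*A_N,A_N^*A_N+D)$ has at least $(\nu_*-\epsilon)N$ runaways.*

### 4.3. Bounding the Magnitude of Runaways without the Condition Number

To control the magnitudes, we select $J$ using light rows and then make the selected rows heavy. Light rows can lift a nearly null vector only if that vector has substantial entries in $J$. The following lemma describes the effect of the weight.

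**Lemma 4.5.** *Let $S$ be the complement of $J$, and suppose that $G_{SS}\succ0$. Let $\gamma_1\le\dots\le\gamma_{|J|}$ be the eigenvalues of $\Gamma=G_{JJ}-G_{JS}G_{SS}^{-1}G_{SJ}$. For every $t>0$, the runaways of $(G,G+t^2I_J)$ are $\gamma_i/(\gamma_i+t^2)$.*

*Proof.* Order $S$ first. For every $t\ge0$,

$$G+t^2I_J=Y^*\begin{bmatrix}G_{SS}&0\\0&\Gamma+t^2I\end{bmatrix}Y,\qquad Y=\begin{bmatrix}I&G_{SS}^{-1}G_{SJ}\\0&I\end{bmatrix}.\tag{4.4}$$

A congruence preserves generalized eigenvalues. □

The parameters in our main theorem require no knowledge of the numerical rank. They are

$$K=\theta^2\operatorname{tr}(G+\theta^2I)^{-1},\qquad \pi=\frac1{3n},\qquad c^2=3n(6K+4)\theta^2.\tag{4.5}$$

**Theorem 4.6.** *Let $\theta>0$, and let $\ell$ be the least integer in $[d,n]$ such that*

$$\theta^2\sum_{i>\ell}\sigma_i^{-2}\le\frac1{20(\ell+1)} .$$

*Denote $L=36(\ell+1)n$. Let $J$ be selected with the parameters (4.5), let $c_A\ge c$, and let $R^*R=G+c_A^2I_J$. Then $c^2\le L\theta^2/2$, and $R$ has the following properties.*

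1. *$\sigma_1(R)>\theta$, and $(G,R^*R)$ has exactly $|J|$ runaways, where*
$$d\le|J|\le\ell\le\#\{i:\sigma_i<\sqrt5\,(n+1)\theta\}.$$
2. *For every $i$ we have $\lambda_i(G,R^*R)\ge\sigma_i^2/(\sigma_i^2+c_A^2)$. If $\sigma_i^2\le\theta^2/2$, then also*
$$\lambda_i(G,R^*R)\le L\sigma_i^2/c_A^2 .$$
3. *If $1\le p<n$, $\sigma_p^2\le\theta^2/2$ and $c_A\ge\sigma_{p+1}$, then $\sigma_1(R)\ge\sigma_{p+1}/(2\sqrt L)$.*

*Proof.* From $K=\sum_i\theta^2/(\sigma_i^2+\theta^2)$ we get $d/2\le K\le\ell+1/20$. Hence $6K+3>3d$ and $6K+4\le6(\ell+1)$. The second inequality gives $c^2\le L\theta^2/2$.

We have $s=\pi c^2-\theta^2=(6K+3)\theta^2>0$, so $\pi$ is admissible. We use the first bound of (4.3) for $i\le d$, the third for $d<i\le\ell$, and the second for $i>\ell$. This gives

$$\nu(\pi)\le\ell+\frac d{6K+3}+n\pi+\frac{6K+4}{20(\ell+1)}<\ell+\frac13+\frac13+\frac3{10}<\ell+1 .$$

By Theorem 4.3, $|J|\le\ell$ and

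$$R^*R\succeq G+c^2I_J\succ\theta^2I .\tag{4.6}$$

By (3.1), $|J|\ge d$. Now let $q\ge d$ be the number of singular values below $\sqrt5(n+1)\theta$. Since $(q+1)(n-q)\le(n+1)^2/4$,

$$\theta^2\sum_{i>q}\sigma_i^{-2}\le\frac{n-q}{5(n+1)^2}\le\frac1{20(q+1)} .$$

Thus $\ell\le q$, which completes Claim 1.

The lower bound in Claim 2 follows from $R^*R\preceq G+c_A^2I$ and the Courant–Fischer theorem. For the upper bound, note that $G_{SS}\succ0$ by (4.6), and that $i\le d\le|J|$. Lemma 4.5 with $t=c$, together with (3.1) and (4.6), gives

$$\frac{\gamma_i}{\gamma_i+c^2}\le\frac{\sigma_i^2}{\theta^2}\le\frac12 .$$

So $\gamma_i\le c^2$, and therefore

$$\gamma_i\le2c^2\sigma_i^2/\theta^2\le L\sigma_i^2 .\tag{4.7}$$

Lemma 4.5 with $t=c_A$ completes Claim 2.

For Claim 3, write $x=x_0+x_1$, where $x_0$ is the projection of $x$ onto the first $p$ right singular vectors. By (4.6),

$$\theta^2\|x_0\|_2^2\le\tfrac12\theta^2\|x_0\|_2^2+c^2\|I_Jx_0\|_2^2 .$$

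Hence $\|x_0\|_2\le\sqrt L\,\|I_Jx_0\|_2\le\sqrt L\,(\|I_Jx\|_2+\|x_1\|_2)$. Also $\|x_1\|_2\le\|Ax\|_2/\sigma_{p+1}$. Using $c_A\ge\sigma_{p+1}$, the Cauchy–Schwarz inequality and $L\ge36$, we obtain

$$\sigma_{p+1}\|x\|_2\le\sqrt L\,c_A\|I_Jx\|_2+(1+\sqrt L)\|Ax\|_2\le2\sqrt L\,\|Rx\|_2 .\qquad\square$$

To compare with [1], suppose that we want $\kappa(R)\le\tau$, where $\tau\ge6(n+1)$. Take any positive $c_A\ge\|A\|_2$ and set $\theta=\sqrt2\,c_A/\tau$. Then $c^2\le Lc_A^2/\tau^2\le c_A^2$, so the theorem applies and $\kappa(R)<\tau$.

With $c_A=\|A\|_2$ and $\sigma_i^2\le\epsilon\|A\|_2^2$, the theory of [1] guarantees the bound $\epsilon\tau^2$, which is informative only for $\epsilon<\tau^{-2}$. Throughout that range, Claim 2 gives $36(\ell+1)n\epsilon$. At the other end of the spectrum, every generalized eigenvalue after the $\ell$th is exactly 1.

## 5. Applications to Least-Squares Solvers

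### 5.1. Solving Numerically Rank-Deficient Problems

With the factor of Theorem 4.6, LSQR terminates within $\ell+1$ iterations. The direct method of [1, Section 5.3.2] computes $\hat x=(R^*R)^{-1}A^*b$ instead. It requires exactly as many added rows as there are singular values to truncate. When the spectrum has a gap around $\theta$, our rule supplies them.

The next theorem compares $\hat x$ with the truncated solution, in the manner of Chan and Hansen [4]. Let $\bar A$ be $A$ with its $d$ smallest singular values set to zero.

**Theorem 5.1.** *In Theorem 4.6, suppose that $1\le d=\ell<n$, $\sigma_d^2\le\theta^2/2$ and $c_A\ge\|A\|_2$. Denote $\zeta=\sqrt L\,\sigma_d/\sigma_{d+1}$. Then*

$$\|\hat x\|_2\le\frac{2\sqrt L}{\sigma_{d+1}}\|b\|_2,\qquad \|A(\hat x-\bar A^+b)\|_2\le(\zeta+\zeta^2)\|b\|_2 .$$

*Proof.* The first bound follows from Claim 3 and $\|AR^{-1}\|_2\le1$.

Let $\Pi_S$ be the orthogonal projector onto the span of the columns of $A$ indexed by $S$. Let $E$ consist of the columns of $(I-\Pi_S)A$ indexed by $J$. Then $E^*E=\Gamma$ and $AY^{-1}=[\,A_{:,S}\ \ E\,]$, so (4.4) gives

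$$A(R^*R)^{-1}A^*=\Pi_S+E(\Gamma+c_A^2I)^{-1}E^* .$$

Since $|J|=d$, (4.7) gives $\|E\|_2\le\sqrt L\,\sigma_d$. The last term therefore has norm at most $\zeta^2$.

The orthogonal projectors $\Pi_S$ and $\Pi=A\bar A^+$ both have rank $n-d$. Hence $\|\Pi_S-\Pi\|_2=\|(I-\Pi_S)\Pi\|_2$ [9, Section 2.6], and this is at most $\|E\|_2\|\bar A^+\|_2\le\zeta$. □

### 5.2. Deciding Which Rows to Drop

Suppose that the coefficient matrix consists of sparse rows $A$ and dense rows $B$, and has full column rank. Corollary 4.2 identifies dense rows to retain in the factorization. All the eigenvalues of $(G+B^*B,G+B_J^*B_J)$ then lie in $[1,1/\eta]$, regardless of how many rows were dropped.

Unequal weights are useful when the number of retained rows is prescribed.

**Corollary 5.2.** *Let $x_1,\dots,x_k\in[0,1]$ sum to an integer $q\ge n$, and suppose that $M=\sum_jx_jb_jb_j^*\succ0$. For $0<\eta<(\sqrt{q+1}-\sqrt n)^2/q$, the rule finds at most $q$ distinct rows with $B_J^*B_J\succ\eta M$.*

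*Proof.* Let $t=\eta+\sqrt{\eta n/q}$. The bound on $\eta$ gives $t<(q+1-\sqrt{n(q+1)})/q<1$. Apply Theorem 4.1 with $A$ and $C$ empty, $T=\eta M$ and $\pi_j=tx_j$. Then $Z_0=(t-\eta)M$ and

$$\nu\le tq+\frac{tn}{t-\eta}=(\sqrt{\eta q}+\sqrt n)^2<q+1 .\qquad\square$$

Lau, Wang and Zhou [12] obtain the slightly larger factor $(\sqrt q-\sqrt{n-1})^2/q$ when rows may be repeated. They leave the extension of their method to distinct rows open.

## 6. An Algorithm for Choosing the Perturbation

In this section we implement the rule for rows with a single nonzero. Each decision changes one diagonal entry of a sparse matrix, and hence changes its entire inverse. We maintain the inverse only on the current front.

The technique combines selected inversion [6] with junction-tree propagation [14]. Nested dissection has been used in a similar way to make adaptive choices in planar graph problems [17, 23].

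**Lemma 6.1.** *Let $Z\succ0$ have an assembly tree with work $W$. In $O(W)$ operations we can visit each index once, in an order that depends only on the tree. The visit to $j$ reports the current value of $(Z^{-1})_{jj}$, and then allows any change of $Z_{jj}$ that keeps $Z$ positive definite.*

*Proof.* Let $\operatorname{Sc}(Z,V)=((Z^{-1})_{VV})^{-1}$ be the Schur complement of $Z$ onto $V$. Schur complements can be taken in stages. Adding a matrix supported on $V\times V$ commutes with $\operatorname{Sc}(\cdot,V)$. In sums, we pad smaller matrices with zeros.

Let $Q_t$ be the set of pivots in the subtree of $t$. An index in a front stays in the fronts above it until it becomes a pivot. By Definition 3.1, it follows that $N_t$ consists of pivots of proper ancestors of $t$, and that $Z_{ij}=0$ for $i\in Q_t$ and $j\notin Q_t\cup N_t$. Consequently,

$$\operatorname{Sc}(Z,V_t)=F_t+\Delta_t,\qquad F_t=Z_{V_tV_t}+\sum_{u\text{ child of }t}E_u .\tag{6.1}$$

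Here $E_u=-Z_{N_uQ_u}Z_{Q_uQ_u}^{-1}Z_{Q_uN_u}$. The term $\Delta_t$ comes from eliminating the indices outside $Q_t\cup N_t$, and it is supported on $N_t\times N_t$.

A first pass, from the leaves up, computes every $F_t$ for the initial matrix, using $E_t=\operatorname{Sc}(F_t,N_t)-Z_{N_tN_t}$.

The second pass is recursive. The call at $t$ receives the current matrix $X=\operatorname{Sc}(Z,N_t)$, visits the indices of $Q_t$, and returns the new $\operatorname{Sc}(Z,N_t)$. At the root, $X$ is empty. The call has three steps.

1. Set $F=F_t+X-\operatorname{Sc}(F_t,N_t)$.
2. For each child $u$ in turn, pass $X_u=\operatorname{Sc}(F,N_u)$ to $u$, receive $X_u'$, and add $X_u'-X_u$ to $F$.
3. Compute $H=F^{-1}$. For each $j\in P_t$, report $H_{jj}$, and apply the change of $Z_{jj}$ to $H$ by the Sherman–Morrison formula. Return $(H_{N_tN_t})^{-1}$.

On entry, no index of $Q_t\cup N_t$ has been visited, so the stored $F_t$ is current. By (6.1), $X=\operatorname{Sc}(F_t,N_t)+\Delta_t$. Step 1 therefore gives $F=\operatorname{Sc}(Z,V_t)$.

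The call at $u$ changes only the term $E_u$ in (6.1). This term is supported on $N_u\times N_u$, so it changes by $X'_u-X_u$. Thus Step 2 preserves $F=\operatorname{Sc}(Z,V_t)$, and Step 3 maintains $H=(Z^{-1})_{V_tV_t}$.

Each pass spends $O((1+d_t)(1+|V_t|)^3)$ operations at node $t$. □

**Theorem 6.2.** *Given $G$ and an assembly tree for it with work $W$, the set $J$ of Theorem 4.6 can be computed deterministically in $O(W)$ arithmetic operations. The same holds for the set of Theorem 4.3, for any given admissible $\pi$. Given instead a column ordering whose symbolic Cholesky factor has at most $w$ nonzeros per row, $O(nw^2)$ operations suffice.*

*Proof.* One application of the lemma to $G+\theta^2I$, with no changes, yields $K$.

During the selection, $Z=G-\theta^2I+c^2I_J+\pi c^2I_U$. Each decision changes one diagonal entry and preserves definiteness. Rule (4.1) needs only $(Z^{-1})_{jj}$ and

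$$\sum_{i\in U}|(Z^{-1})_{ij}|^2=-\frac{d}{d\varepsilon}\bigl((Z+\varepsilon I_U)^{-1}\bigr)_{jj}\Big|_{\varepsilon=0}.$$

We apply the lemma to $Z_0+\varepsilon I$. At each visit we replace the diagonal entry by its final value, which does not involve $\varepsilon$. The current matrix is then always $Z+\varepsilon I_U$.

The procedure uses only arithmetic operations and conjugation, and its divisors are nonzero at $\varepsilon=0$. We can therefore carry the value and the first derivative at $\varepsilon=0$ of each number, at constant cost per operation. This proves the $O(W)$ bound.

For the last claim, we start from the elimination tree, with an empty root added if it is a forest. It is an assembly tree whose fronts are the row structures of the factor. We make it binary by inserting nodes that have no pivots and repeat the parent's front. It still has $O(n)$ nodes.

We then repeatedly detach a minimal subtree with at least $w$ nodes; such a subtree has fewer than $2w$ nodes. This splits the tree into $O(n/w)$ connected pieces. We merge each piece into one node, which takes all the pivots of the piece and the set $N_t$ of its top node. The result is an assembly tree with $O(n/w)$ nodes and fronts of size at most $3w$. Its work is $O(nw^2)$. □

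Suppose that the columns of $A$ are the points of a square or cubic grid, and that each row couples points within a bounded distance. Nested dissection [8] gives a binary tree whose fronts at depth $i$ have size $O((n/2^i)^{1/2})$ or $O((n/2^i)^{2/3})$, respectively. Hence $W=O(n^{3/2})$ or $W=O(n^2)$, the same orders as for the Cholesky factorization. For irregular trees, $W$ can exceed the cost of that factorization.

Once $J$ is known, an ordinary sparse QR factorization produces $R$. It needs no pivoting, and the symbolic structure of the factor is unchanged.

We can also approach the optimal count $\nu_*$ by a search. Let $0<\epsilon\le1$ and $u=(1-\pi)/\pi$. Then $\nu_i=1/(1+uy_i)$, where $y_i=(\sigma_i^2-\theta^2)/(\sigma_i^2-\theta^2+c^2)<1$. Dividing $u$ by a number in $[1,1+\epsilon]$, or replacing $u\le\epsilon$ by 0, preserves admissibility and multiplies $\nu$ by at most $1+\epsilon$. If $\sigma_1^2\le\theta^2/2$, every admissible $u$ is below $2c^2/\theta^2$. In that case a geometric grid of $O(\epsilon^{-1}\log(2c/(\epsilon\theta)))$ trials, together with $u=0$, gives $|J|\le(1+\epsilon)\nu_*$. Each trial costs $O(W)$, and an inadmissible value shows up as a nonpositive pivot in the first pass.

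## 7. Examples

We give two examples, both worked out analytically, that show why the choice of rows matters.

### 7.1. Similar Conditioning, Different Runaways

Let $0<t\le1/20$, $\theta=t/10$, $c_A=2$, and

$$A=\begin{bmatrix}t&1&0\\0&t&0\\0&0&t\end{bmatrix}.$$

Here $\sigma_2=t$, $\sigma_3\ge1$ and $\sigma_1=t^2/\sigma_3$, so $d=\ell=1$ and $L=216$. Perturbing either column 1 or column 2 meets the threshold, with $\kappa(R^*R)$ of order $t^{-2}$.

Column 2 gives $\gamma_1=t^2$, so the runaway attains the bound of [1] up to a constant. Column 1 gives $\gamma_1=t^4/(1+t^2)$. By (4.7) our rule guarantees $\gamma_1\le216t^4<t^2$, so it selects column 1.

### 7.2. Cascades Are Unavoidable without Look-Ahead

The first stage of the algorithm in [1] decides whether to perturb a column by examining the leading block of $R$. The next theorem shows that no deterministic condition estimator makes such a stage both reliable and economical on its own.

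**Theorem 7.1.** *Let $n\ge2$ and $0<\theta\le1/(7n^{3/2})$. Consider a deterministic method that builds a diagonal $D\succeq0$ by fixing $D_{jj}$ from $n$, $\theta$ and the first $j$ columns of $A$. Suppose that it achieves $A^*A+D\succeq\theta^2I$ for every $n$-by-$n$ matrix with $\|A\|_2\le n$. Then on some such matrix it creates at least $n-2-\log_2(1/\theta)$ runaways, while Theorem 4.6 creates at most one.*

*Proof.* We build $A$ while the method runs. Column $j$ has a 1 in row $j$, a $-1$ in each row $i<j$ for which the method chose $D_{ii}=0$, and zeros elsewhere. Then $\|A\|_2\le\|A\|_F\le n$.

Let $S=\{i:D_{ii}=0\}$, let $s=|S|$, and let $S'$ be the complement of $S$. If $s\ge2$, let $x$ be supported on $S$ with entries $2^{s-2},\dots,2,1,1$. Then $Dx=0$ and $Ax$ is a coordinate vector. Hence $2^{s-2}\theta\le1$. In all cases, $\operatorname{rank}D=n-s\ge n-2-\log_2(1/\theta)$.

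With $S$ ordered first,

$$A=\begin{bmatrix}I&A_{SS'}\\0&I\end{bmatrix}\begin{bmatrix}A_{SS}&0\\0&I\end{bmatrix}.$$

We have $A_{SS}+A_{SS}^*=3I-\mathbf 1\mathbf 1^*$, so $\|A_{SS}y\|_2\ge\|y\|_2$ for $y\perp\mathbf 1$. The second factor therefore has at most one singular value below 1. The inverse of the first factor has norm at most $1+n/2\le n$. Thus $\sigma_2\ge1/n$, so $d\le1$ and $\theta^2\sum_{i>1}\sigma_i^{-2}\le1/49$. This gives $\ell\le1$. □

## 8. Conclusions

We have shown that choosing the rows of a perturbed QR factorization gives stronger spectral guarantees than hold for arbitrary rows. The number of runaways is bounded by the singular values of $A$, and it is the least possible when there is a sufficient gap. Runaways that come from singular values up to $\theta/\sqrt2$ are determined to within a factor $O(n^2)$. The choice needs only a fixed number of passes over an assembly tree.

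Two limitations remain. Without a gap, the optimality of $\nu_*$ is asymptotic and concerns the worst matrix with a given spectrum; a particular matrix may need fewer rows. Also, the selection works with $A^*A$, and we have neither analyzed its rounding errors nor tested it experimentally.

## References

[1] H. Avron, E. Ng, and S. Toledo. Using perturbed QR factorizations to solve linear least-squares problems. *SIAM J. Matrix Anal. Appl.*, 31:674–693, 2009. Theorem numbers refer to the manuscript of July 2007.

[2] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.

[3] P. Biane. Processes with free increments. *Math. Z.*, 227:143–174, 1998.

[4] T. F. Chan and P. C. Hansen. Some applications of the rank revealing QR factorization. *SIAM J. Sci. Stat. Comput.*, 13:727–741, 1992.

[5] A. Damle. Computing strong rank-revealing factorizations for matrices with orthonormal rows. arXiv:2607.13532, 2026.

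[6] A. M. Erisman and W. F. Tinney. On computing certain elements of the inverse of a sparse matrix. *Comm. ACM*, 18:177–179, 1975.

[7] L. V. Foster and T. A. Davis. Algorithm 933: Reliable calculation of numerical rank, null space bases, pseudoinverse solutions, and basic solutions using SuiteSparseQR. *ACM Trans. Math. Softw.*, 40(1), 2013.

[8] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10:345–363, 1973.

[9] G. H. Golub and C. F. Van Loan. *Matrix Computations*, 3rd edition. Johns Hopkins University Press, 1996.

[10] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17:848–869, 1996.

[11] M. T. Heath. Some extensions of an algorithm for sparse linear least squares problems. *SIAM J. Sci. Stat. Comput.*, 3:223–237, 1982.

[12] L. C. Lau, R. Wang, and H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.

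[13] L. C. Lau and H. Zhou. A spectral approach to network design. *SIAM J. Comput.*, 51:1018–1064, 2022.

[14] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *J. Roy. Statist. Soc. B*, 50:157–224, 1988.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families III: Sharper restricted invertibility estimates. *Israel J. Math.*, 247:519–546, 2022.

[16] E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.*, 18(78), 2013.

[17] M. Mucha and P. Sankowski. Maximum matchings in planar graphs via Gaussian elimination. *Algorithmica*, 45:3–20, 2006.

[18] A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Math. Oper. Res.*, 47:847–877, 2022.

[19] D. J. Pierce and J. G. Lewis. Sparse multifrontal rank revealing QR factorization. *SIAM J. Matrix Anal. Appl.*, 18:159–180, 1997.

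[20] J. Poulson. High-performance sampling of generic determinantal point processes. arXiv:1905.00165, 2019.

[21] M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187, 2016.

[22] D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 104:201–220, 1991.

[23] D. B. Wilson. Determinant algorithms for random planar structures. In *Proc. 8th ACM–SIAM Symposium on Discrete Algorithms*, 1997.

## Appendix: Proof of the Optimality Theorem

We prove Theorem 4.4 by giving $A_N$ random singular vectors. We first analyze a limiting problem, and then show that all the sets $J$ of a given size fail at once. We use three known results. In them, $\varphi$ is the faithful trace of a tracial $W^*$-probability space.

*Subordination* [3]. If $x$ and $y$ are free and self-adjoint, there is an analytic map $\omega$ of the upper half-plane into itself such that, for every bounded Borel function $f$,

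$$\varphi\bigl(f(x)(x+y-z)^{-1}\bigr)=\varphi\bigl(f(x)(x-\omega(z))^{-1}\bigr).$$

*Asymptotic freeness* [22]. Let $X_M$ and $Y_M$ be uniformly bounded real diagonal matrices of order $M$, whose spectral distributions converge to those of free elements $x$ and $y$. If $U$ is a Haar unitary matrix, the expected spectral distribution of $UX_MU^*+Y_M$ converges weakly to that of $x+y$.

*Concentration* [16]. There is an absolute constant $c_0>0$ with the following property. If a real function $f$ on the unitary group of order $M$ is $\Lambda$-Lipschitz in the Frobenius norm, then for $t>0$,

$$\Pr[f(U)\le\mathbb Ef(U)-t]\le\exp(-c_0Mt^2/\Lambda^2).$$

Denote $\xi_i=\sigma_i^2-\theta^2$.

**Lemma A.1.** *Suppose that $\xi_1<0$ and $0<q<1$. Let $x$ and $y$ be free, with distributions $\frac1n\sum_i\delta_{\xi_i}$ and $(1-q)\delta_0+q\delta_{c^2}$. If $x+y\succeq0$, then $nq\ge\nu_*$.*

*Proof.* Fix $t>0$. Let $g=(x+y+t)^{-1}$, which is positive and invertible, and let $\mu=\varphi(g)$.

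Let $e$ be the spectral projection of $x$ for $\xi_i$. As $z\to-t$ from the upper half-plane, subordination gives $\varphi(e)/(\xi_i-\omega(z))\to\varphi(eg)>0$. So $\omega(z)$ tends to a real number $-a$, with $\xi_i+a>0$ for all $i$, and

$$\varphi(f(x)g)=\varphi\bigl(f(x)(x+a)^{-1}\bigr).$$

In the same way, there is a number $b>0$ with $\varphi(f(y)g)=\varphi(f(y)(y+b)^{-1})$. Taking $f=1$ gives

$$\mu=\frac1n\sum_i\frac1{\xi_i+a}=\frac{1-q}b+\frac q{b+c^2}.\tag{A.1}$$

Taking $f$ to be the identity on the spectrum gives

$$1=\varphi((x+y+t)g)=(1-a\mu)+(1-b\mu)+t\mu,$$

so $a=1/\mu-b+t$.

Define $\pi=bq/(b+(1-q)c^2)$, which lies in $(0,q)$. The last expression in (A.1) gives $1/\mu=b+\pi c^2$, and so $a=\pi c^2+t$. The definition of $\pi$ also gives

$$q=\frac{\pi(b+c^2)}{b+\pi c^2}=\pi+\pi(1-\pi)c^2\mu .$$

Substituting the middle expression of (A.1), we obtain

$$nq=\sum_i\frac{\pi(\xi_i+t+c^2)}{\xi_i+t+\pi c^2},$$

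where all the numerators and denominators are positive.

Let $t\to0$ along a sequence on which $\pi$ converges to some $\pi_0\le q$. Then $\pi_0c^2\ge-\xi_1>0$. The first term of the sum is at most $nq$ and its numerator has a positive limit, so $\xi_1+\pi_0c^2>0$. Thus $\pi_0$ is admissible, and $nq=\nu(\pi_0)\ge\nu_*$. □

*Proof of Theorem 4.4.* If $\xi_1\ge0$, then $\nu(\pi)\to d$ as $\pi\to0$, so $\nu_*\le d$. By (3.1), any $A_N$ then has at least $dN\ge\nu_*N$ runaways. We may therefore assume that $\xi_1<0$, and also that $\epsilon<\nu_*$.

Let $q=(\nu_*-\epsilon)/n$, which lies in $(0,1)$, and let $\psi(t)=\max(-t,0)$. By Lemma A.1, $x+y$ is not positive semidefinite. Since $\varphi$ is faithful, $\psi_0=\varphi(\psi(x+y))>0$.

Let $M=nN$, and let $X$ be diagonal with each $\xi_i$ repeated $N$ times. For a set $J$ of size $\lfloor qM\rfloor$, define

$$f_J(U)=\frac1M\operatorname{tr}\psi(UXU^*+c^2I_J).$$

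For Haar $U$, the distribution of $f_J(U)$ does not depend on $J$. By asymptotic freeness, its mean is at least $\psi_0/2$ for large $N$. By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, $f_J$ is Lipschitz with constant $2\|X\|_2/\sqrt M$. Concentration gives

$$\Pr[f_J(U)=0]\le\exp\bigl(-c_0M^2\psi_0^2/(16\|X\|_2^2)\bigr).$$

There are at most $2^M$ sets $J$. So for large $N$ there is a $U$ for which every one of the matrices $UXU^*+c^2I_J$ has a negative eigenvalue.

Set $A_N=(X+\theta^2I)^{1/2}U^*$. Suppose that $D$ is diagonal, $0\preceq D\preceq c^2I$ and $\operatorname{rank}D\le qM$. Then $D\preceq c^2I_J$ for one of these sets, so $A_N^*A_N+D-\theta^2I$ has a negative eigenvalue. Every $D$ that meets the threshold therefore has rank greater than $qM=(\nu_*-\epsilon)N$, and this rank is the number of runaways. □
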